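# A short proof of asymptotic normality for Sobol index estimators in stochastic models with a finite fourth moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sobol indices of a stochastic model can be estimated by running the model $m$ times at each of $n$ explorations of the input space. Mazo proved that the estimators of two kinds of indices are jointly asymptotically normal, whether $m$ is fixed or goes to infinity, and identified the bias of the second kind. A short proof of this theorem is given for independent inputs and an output with a finite fourth moment and a nonconstant conditional mean. The moment condition is weaker than the original one. The proof rests on the ordinary central limit theorem, an $L^2$ approximation and an algebraic identity, and it makes the covariance matrices explicit. Under a nondegeneracy condition, the same tools give the asymptotic optimality, among the available designs, of Mazo's two-stage choice of $m$ for his error bound. With an eighth moment, they also give the limit law of his pilot estimator.

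**Key words.** Sobol indices, stochastic model, nested Monte Carlo, central limit theorem.

**AMS subject classifications.** 62G20, 60F05, 65C05

## 1. Introduction

Global sensitivity analysis apportions the variability of a model's output among its inputs. For a deterministic model this is commonly done with Sobol indices [7], whose pick-freeze estimators are asymptotically normal when the output has a finite fourth moment [3].

A stochastic model returns different outputs when it is run twice at the same input. Estimation then involves two sample sizes: the number $n$ of explorations of the input space and the number $m$ of repetitions at each point. In [6], Mazo considers indices of the first kind, normalized by the variance of the output, and of the second kind, normalized by the variance of its conditional mean. His main limit theorem [6, Theorem 5.1] states that their estimators are jointly asymptotically normal, for fixed $m$ and for $m\to\infty$ at any rate, with an explicit bias for the second kind.

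The difficulty is that the summands change with $m$. In [6], they are encoded by matrices of exponents, and their moments are shown to converge by counting coincidences among repetition indices. The Lindeberg condition is then checked, and a second-order Taylor expansion is made around a moving point. The output is assumed to be dominated by a function of the input with a finite eighth moment.

Several other works are close. In [3, Proposition 3.3], a central limit theorem is given for one pick-freeze estimator computed from perturbed outputs, under a uniform moment bound of order greater than four. In [5], Mazo's result for the second kind is recalled, with a reference to [6] for the details, and the mean squared error of a regularized estimator is bounded. In [9], the bias and variance of nested estimators of the variance of a conditional expectation are studied. Asymptotics for other nested simulation estimators are found in [1, 2]. We know of no other proof of the joint theorem.

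We put all values of $m$, including $m=\infty$, on one probability space. The summands then converge in $L^2$, and a normalized sum of centered independent copies has the same variance as one copy. Hence the central limit theorem is needed for one fixed random vector only, and an exact identity passes from sums to ratios. The counting argument, the Lindeberg condition and the Taylor expansion all disappear. Only first moments of the summands are computed, and a fourth moment of the output is enough.

The devices themselves are classical. Replacing a summand by its $L^2$ limit is routine in empirical process theory (compare [8, Lemma 19.24]). The truncation in Lemma A.1 is the usual proof of convergence in mean in the law of large numbers, and the identity is the usual linearization of a ratio. The indices, the estimators, the bias formula and the two-stage procedure are taken from [6]. Our contribution is the shorter argument, together with the weaker assumption that it permits.

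Section 2 defines the indices and the estimators, and Section 3 states the main theorem. Section 4 treats the two other theorems of [6], on which the main theorem does not depend. The proofs are in Appendix A and use no result of [6].

## 2. The sensitivity indices and their estimators

### 2.1. Definition of the indices

Let $Y=f(X,Z)$, where $f$ is measurable and $X=(X_1,\dots,X_p)$, with $X_1,\dots,X_p,Z$ independent. Write $g(X)=\mathrm E(Y|X)$ and

$$
\mu=\mathrm E\,Y,\qquad V=\operatorname{Var}g(X),\qquad W=\mathrm E\operatorname{Var}(Y|X),\qquad V_j=\operatorname{Var}\mathrm E(Y|X_j).
$$

Then $\operatorname{Var}Y=V+W$ and $0\le V_j\le V$. The indices of the first and second kinds are

$$
S'_j=\frac{V_j}{V+W},\qquad S''_j=\frac{V_j}{V},\qquad j=1,\dots,p.
$$

We assume that

$$
\mathrm E\,Y^4<\infty\qquad\text{and}\qquad V>0. \tag{2.1}
$$

The second condition only says that $S''_j$ is defined. The first is implied by the assumption of [6], namely $|Y|\le F(X)$ almost surely with $\mathrm E\,F(X)^8<\infty$. It is strictly weaker: the linear model with Gaussian noise simulated in [6, Section 6.1] has moments of all orders but admits no such $F$.

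### 2.2. Construction of the estimators

Let $\widetilde X$ be an independent copy of $X$ and put $\mathbf X=(X,\widetilde X)$. Let $\widetilde X_{-j}$ be $\widetilde X$ with its $j$th component replaced by $X_j$, and let $\widetilde X_{-0}=X$. An *exploration* consists of $\mathbf X$ and an array $(Z_j^{(k)})_{0\le j\le p,\,k\ge1}$ of independent copies of $Z$, independent of $\mathbf X$. Its outputs

$$
Y_j^{(k)}=f(\widetilde X_{-j},Z_j^{(k)})
$$

all have the law of $Y$ and are independent given $\mathbf X$. Write $Y_j=Y_j^{(1)}$.

There are two ways of averaging. The first is over repetitions. If $U=u(Y_0,\dots,Y_p)$ is integrable, put

$$
[U]_m=\frac1m\sum_{k=1}^m u(Y_0^{(k)},\dots,Y_p^{(k)}),\qquad [U]_\infty=\mathrm E(U|\mathbf X).
$$

The second is over explorations. If $\xi$ is a function of one exploration, let $\mathbb P_n\xi$ be its average over $n$ independent explorations and put $\mathbb G_n\xi=\sqrt n(\mathbb P_n\xi-\mathrm E\,\xi)$.

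For $m\in\{1,2,\dots,\infty\}$, let

$$
A_{j,m}=[Y_j]_m,\qquad Q'_m=[Y_0^2]_m,\qquad Q''_m=A_{0,m}^2 .
$$

Below, the symbol $\bullet$ stands for a prime or a double prime. For finite $m$, the estimators (3.7) and (3.4) of [6] are

$$
\widehat S^\bullet_{j;n,m}=\frac{\mathbb P_n(A_{0,m}A_{j,m})-(\mathbb P_nA_{0,m})^2}{\mathbb P_nQ^\bullet_m-(\mathbb P_nA_{0,m})^2}. \tag{2.2}
$$

They use only the first $m$ repetitions, so the presence of the others does not affect their law. An estimator whose denominator vanishes is set to zero. Bold letters $\mathbf S^\bullet$ and $\widehat{\mathbf S}^\bullet_{n,m}$ denote the vectors indexed by $j=1,\dots,p$.

## 3. Asymptotic normality of the estimators

With the convention $1/\infty=0$, put

$$
d'_m=V+W,\qquad d''_m=V+\frac Wm,\qquad s^\bullet_{j,m}=\frac{V_j}{d^\bullet_m},
$$

and

$$
\psi^\bullet_{j,m}=\frac{A_{0,m}A_{j,m}-s^\bullet_{j,m}Q^\bullet_m-2(1-s^\bullet_{j,m})\,\mu\,A_{0,m}}{d^\bullet_m}. \tag{3.1}
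$$

Let $\psi_m=(\psi'_{1,m},\dots,\psi'_{p,m},\psi''_{1,m},\dots,\psi''_{p,m})^\top$ and $\Xi_m=\operatorname{Cov}\psi_m$.

**Theorem 3.1.** *Assume (2.1). The matrices $\Xi_m$ are finite, and $\Xi_m\to\Xi_\infty$ elementwise as $m\to\infty$. Let $n\to\infty$, and let $m=m_n$ either be fixed or go to infinity at any rate. If $\ell\in\{1,2,\dots,\infty\}$ denotes its limit, then*

$$
\sqrt n\begin{pmatrix}\widehat{\mathbf S}'_{n,m}-\mathbf S'\\[4pt] \widehat{\mathbf S}''_{n,m}-\mathbf S''\left[1-\dfrac{W}{W+mV}\right]\end{pmatrix}\xrightarrow{d}\mathcal N(0,\Xi_\ell).
$$

Theorem 3.1 contains both cases of [6, Theorem 5.1]. The centering terms are the numbers $s^\bullet_{j,m}$. Thus the bias of the second kind comes from the term $W/m$ in $d''_m$, which is the noise left in an average of $m$ runs.

**Corollary 3.2.** *Assume (2.1). Let $n,m\to\infty$ with $\sqrt n/m\to c\in[0,\infty)$. Then*

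$$
\sqrt n(\widehat{\mathbf S}''_{n,m}-\mathbf S'')\xrightarrow{d}\mathcal N\Big(-c\,\frac WV\,\mathbf S'',\ \Xi''_\infty\Big),
$$

*where $\Xi''_\infty$ is the lower-right $p\times p$ block of $\Xi_\infty$.*

The case $c=0$ is [6, Corollary 5.2].

## 4. Choosing the number of repetitions

### 4.1. The two-stage procedure

Write $g_j=\mathrm E(Y_j|\mathbf X)$, $\sigma_j^2=\operatorname{Var}(Y_j|\mathbf X)$ and

$$
\zeta_1=\sum_{j=1}^p\operatorname{Var}(g_0g_j),\qquad
\zeta_2=\sum_{j=1}^p\mathrm E(g_0^2\sigma_j^2+g_j^2\sigma_0^2),\qquad
\zeta_3=\sum_{j=1}^p\mathrm E(\sigma_0^2\sigma_j^2).
$$

Conditional independence gives $\operatorname{Var}(Y_0Y_j|\mathbf X)=g_0^2\sigma_j^2+g_j^2\sigma_0^2+\sigma_0^2\sigma_j^2$. Hence the bound of [6] on the error in ranking distinct indices with $T$ runs can be written $v(m)/T$, where

$$
v(m)=\lambda\,(\zeta_1m+\zeta_2+\zeta_3/m)
$$

and $\lambda>0$ depends on the model only. We use nothing about $v$ except this formula. Assume $\zeta_1>0$, so that $m^*=\sqrt{\zeta_3/\zeta_1}$ is defined.

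The first stage spends $K=(p+1)n_0m_0$ runs on estimating $m^*$. With $R_{j,m}=[Y_j^2]_m-[Y_j]_m^2\ge0$ and $B_{j,m}=[Y_0Y_j]_m$, the pilot estimator (4.3) of [6] is

$$
\widehat m^*=\left(\frac{\sum_{j=1}^p\mathbb P_{n_0}(R_{0,m_0}R_{j,m_0})}{\sum_{j=1}^p\{\mathbb P_{n_0}B_{j,m_0}^2-(\mathbb P_{n_0}B_{j,m_0})^2\}}\right)^{1/2}.
$$

The second stage chooses $m$ among the divisors of the integer $(T-K)/(p+1)$. Over this set, let $m^\dagger$ minimize $v(m)$ and let $\widehat m^\dagger$ minimize $m+(\widehat m^*)^2/m$. The rounding rule of [6] returns such an $\widehat m^\dagger$, because $m\mapsto m+x^2/m$ is convex and is smaller at $a$ than at $b>a$ exactly when $x<\sqrt{ab}$.

### 4.2. Performance

**Theorem 4.1.** *Assume $\mathrm E\,Y^4<\infty$ and $\zeta_1>0$. If $n_0,m_0\to\infty$ and $K/T\to0$, then*

$$
\frac{v(\widehat m^\dagger)}{T-K}=\frac{v(m^\dagger)}{T}\,(1+o_P(1)).
$$

This is [6, Theorem 4.7] under a weaker moment condition. The minimizers need not be unique.

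**Theorem 4.2.** *Assume $\mathrm E\,Y^8<\infty$ and $\zeta_1>0$, and put*

$$
r_m=\Big(1-\frac1m\Big)\sqrt{\frac{\zeta_3}{\zeta_1+(\zeta_2+\zeta_3)/m}}.
$$

*There are finite variances $\tau_m^2$, with $\tau_m^2\to\tau_\infty^2$, for which the following holds. If $n_0\to\infty$ and $m_0$ is fixed or goes to infinity, with limit $\ell$, then*

$$
\sqrt{n_0}(\widehat m^*-r_{m_0})\xrightarrow{d}\mathcal N(0,\tau_\ell^2).
$$

Since $r_m=m^*+C/m+O(m^{-2})$ with $C=-m^*\{1+(\zeta_2+\zeta_3)/(2\zeta_1)\}$, this gives [6, Theorem 4.4] with an exact centering. For fixed $m_0$, the remainder is written there as a polynomial in $1/m_0$. When $\zeta_3>0$, the coefficients of that polynomial must be allowed to depend on $m_0$, because $r_m^2$ is a rational function of $1/m$ with a pole.

## 5. Conclusion

The joint limit theorem of [6] was obtained under (2.1) by treating infinitely many repetitions as one more design, which the finite designs approach in $L^2$. The same comparison, together with one inequality, handled the two-stage procedure. We did not address the speed of the normal approximation, nor the reuse of the pilot runs in the second stage.

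## Appendix A. Proofs

### A.1. One lemma for the two averages

**Lemma A.1.**

*(i) Let $2\le q<\infty$ and $U=u(Y_0,\dots,Y_p)\in L^q$. Then $\|[U]_m\|_q\le\|U\|_q$ for all $m\le\infty$, and $[U]_m\to[U]_\infty$ in $L^q$.*

*(ii) Let $\xi_n$ and $\xi$ be vector functions of one exploration, with $\xi_n\to\xi$ in $L^2$. Then $\mathbb G_n\xi_n\xrightarrow{d}\mathcal N(0,\operatorname{Cov}\xi)$.*

*Proof.* (i) The bound is Minkowski's inequality for finite $m$ and Jensen's inequality for $m=\infty$. The repetitions are i.i.d. given $\mathbf X$, so if $|U|\le M$ then

$$
\mathrm E\,\big|[U]_m-[U]_\infty\big|^q\le(2M)^{q-2}\,\frac{\mathrm E\operatorname{Var}(U|\mathbf X)}{m}\to0.
$$

In general, apply this to $U\mathbf 1\{|U|\le M\}$ and apply the bound to the rest. This gives

$$
\limsup_{m\to\infty}\|[U]_m-[U]_\infty\|_q\le2\,\|U\mathbf 1\{|U|>M\}\|_q,
$$

and the right-hand side vanishes as $M\to\infty$.

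(ii) Since the explorations are i.i.d.,

$$
\mathrm E\,|\mathbb G_n\xi_n-\mathbb G_n\xi|^2=\operatorname{tr}\operatorname{Cov}(\xi_n-\xi)\le\mathrm E\,|\xi_n-\xi|^2\to0 .
$$

The ordinary central limit theorem applies to $\mathbb G_n\xi$, and Slutsky's lemma concludes. ∎

### A.2. Proof of Theorem 3.1

*The means.* Given $\mathbf X$, the averages $A_{0,m}$ and $A_{j,m}$, $j\ge1$, are independent with means $g(X)$ and $g(\widetilde X_{-j})$. Given $X_j$, these two means are independent, each with expectation $\mathrm E(Y|X_j)$. Moreover, $\operatorname{Var}A_{0,m}=V+W/m$ by the law of total variance, and $\mathrm E\,Q'_m=\mathrm E\,Y^2$. Therefore

$$
\mathrm E\,A_{0,m}=\mu,\qquad \mathrm E(A_{0,m}A_{j,m})=\mu^2+V_j,\qquad \mathrm E\,Q_m^\bullet=\mu^2+d^\bullet_m. \tag{A.1}
$$

*The linear term.* By Lemma A.1(i), $A_{j,m}\to A_{j,\infty}$ in $L^4$ and $Q'_m\to Q'_\infty$ in $L^2$. By the Cauchy–Schwarz inequality, the products $A_{0,m}A_{j,m}$ and $Q''_m$ converge in $L^2$ too. Since $d^\bullet_m\to d^\bullet_\infty$ and $d^\bullet_m\ge V>0$, formula (3.1) shows that $\psi_m\in L^2$ and $\psi_m\to\psi_\infty$ in $L^2$. In particular $\Xi_m\to\Xi_\infty$. Whether $m_n$ is fixed or goes to infinity, Lemma A.1(ii) yields

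$$
\mathbb G_n\psi_{m_n}\xrightarrow{d}\mathcal N(0,\Xi_\ell). \tag{A.2}
$$

*The ratio.* Fix one of the $2p$ coordinates, and drop the labels $\bullet$, $m$ and, from $\widehat S$, $s$ and $\psi$, the index $j$. Put $\widehat\mu=\mathbb P_nA_0$ and $\widehat d=\mathbb P_nQ-\widehat\mu^2$. As $A_0$ and $Q$ are bounded in $L^2$ uniformly in $m$, Chebyshev's inequality and (A.1) give $\widehat\mu-\mu=O_P(n^{-1/2})$ and $\widehat d-d=o_P(1)$. Since $d\ge V$, we have $\widehat d/d\to1$ in probability.

On the event $\widehat d\ne0$, whose probability tends to one, (2.2) and (A.1) give respectively

$$
\begin{aligned}
\widehat d\,(\widehat S-s)&=\mathbb P_n(A_0A_j-sQ)-(1-s)\widehat\mu^2,\\
0=V_j-sd&=\mathrm E(A_0A_j-sQ)-(1-s)\mu^2 .
\end{aligned}
$$

Subtract the second line from the first and use $\widehat\mu^2-\mu^2=2\mu(\widehat\mu-\mu)+(\widehat\mu-\mu)^2$. We get the exact identity

$$
\sqrt n\,(\widehat S-s)=\frac d{\widehat d}\,\mathbb G_n\psi-\frac{1-s}{\widehat d}\,\sqrt n\,(\widehat\mu-\mu)^2 .
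$$

The last term is $O_P(n^{-1/2})$, because $0\le s\le1$. Thus $\sqrt n(\widehat S-s)=\mathbb G_n\psi+o_P(1)$ in every coordinate, and (A.2) gives the joint limit. Finally, $s'_{j,m}=S'_j$ and $s''_{j,m}=S''_j[1-W/(W+mV)]$. ∎

### A.3. Proof of Corollary 3.2

The centering in Theorem 3.1 differs from $\mathbf S''$ by $-\mathbf S''W/(W+mV)$, and $\sqrt n\,W/(W+mV)\to cW/V$. ∎

### A.4. Proof of Theorem 4.1

Let $\xi_m=(R_{0,m}R_{j,m},\,B_{j,m}^2,\,B_{j,m})_{1\le j\le p}$. Then $\widehat m^*=h(\mathbb P_{n_0}\xi_{m_0})$, where

$$
h(x,y,z)=\left(\frac{\sum_jx_j}{\sum_j(y_j-z_j^2)}\right)^{1/2}.
$$

Conditioning on $\mathbf X$ gives

$$
\sum_{j=1}^p\mathrm E(R_{0,m}R_{j,m})=\Big(1-\frac1m\Big)^2\zeta_3,\qquad \sum_{j=1}^p\operatorname{Var}B_{j,m}=\zeta_1+\frac{\zeta_2+\zeta_3}m .
$$

Hence $h(\mathrm E\,\xi_m)=r_m$, with $r_\infty=m^*$. Suppose that $\mathrm E\,Y^{4q}<\infty$, where $q$ is $1$ or $2$. By Lemma A.1(i) and the Cauchy–Schwarz inequality, $R_{j,m}$ and $B_{j,m}$ converge in $L^{2q}$, so that

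$$
\xi_m\to\xi_\infty\quad\text{in }L^q. \tag{A.3}
$$

Take $q=1$. Then $\mathrm E|\mathbb P_{n_0}(\xi_{m_0}-\xi_\infty)|\le\mathrm E|\xi_{m_0}-\xi_\infty|\to0$. The law of large numbers for $\xi_\infty$ and the continuity of $h$ show that $\widehat m^*\to m^*$ in probability.

Now write $a=\widehat m^\dagger$, $b=m^\dagger$, $\rho=(m^*)^2$ and $\widehat\rho=(\widehat m^*)^2$. By definition, $a+\widehat\rho/a\le b+\widehat\rho/b$. Since $a,b\ge1$, it follows that

$$
0\le\frac{v(a)-v(b)}{\lambda\zeta_1}=\Big(a+\frac\rho a\Big)-\Big(b+\frac\rho b\Big)\le(\rho-\widehat\rho)\Big(\frac1a-\frac1b\Big)\le|\widehat\rho-\rho| .
$$

As $v(b)\ge\lambda\zeta_1$, we obtain $1\le v(a)/v(b)\le1+|\widehat\rho-\rho|=1+o_P(1)$. The claim follows because $T/(T-K)\to1$. ∎

### A.5. Proof of Theorem 4.2

If $\zeta_3=0$ or $\ell=1$, the nonnegative variables $R_{0,m_0}R_{j,m_0}$ have mean zero. Then $\widehat m^*=0=r_{m_0}$ almost surely, and we take $\tau_\ell=0$.

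Otherwise $h$ is continuously differentiable near $\mathrm E\,\xi_\ell$. By (A.3) with $q=2$ and Lemma A.1(ii), we have $\mathbb G_{n_0}\xi_{m_0}\xrightarrow{d}\mathcal N(0,\operatorname{Cov}\xi_\ell)$. Both $\mathbb P_{n_0}\xi_{m_0}$ and $\mathrm E\,\xi_{m_0}$ tend to $\mathrm E\,\xi_\ell$, the former in probability. The mean value theorem therefore yields

$$
\sqrt{n_0}(\widehat m^*-r_{m_0})=\{\nabla h(\mathrm E\,\xi_\ell)+o_P(1)\}^\top\,\mathbb G_{n_0}\xi_{m_0}.
$$

This proves the convergence with $\tau_\ell^2=\nabla h(\mathrm E\,\xi_\ell)^\top\operatorname{Cov}(\xi_\ell)\,\nabla h(\mathrm E\,\xi_\ell)$. That $\tau_m^2\to\tau_\infty^2$ follows from (A.3). ∎

## References

[1] S. Andradóttir and P. W. Glynn, *Computing Bayesian means using simulation*, ACM Transactions on Modeling and Computer Simulation, 26 (2016), Article 10.

[2] D. Giorgi, V. Lemaire, and G. Pagès, *Limit theorems for weighted and regular multilevel estimators*, arXiv:1611.05275 (2016).

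[3] A. Janon, T. Klein, A. Lagnoux, M. Nodet, and C. Prieur, *Asymptotic normality and efficiency of two Sobol index estimators*, ESAIM: Probability and Statistics, 18 (2014), pp. 342–364. Numbering follows arXiv:1303.6451.

[4] F. Gamboa, A. Janon, T. Klein, A. Lagnoux, and C. Prieur, *Statistical inference for Sobol pick-freeze Monte Carlo method*, Statistics, 50 (2016), pp. 881–902. Background on the deterministic case.

[5] H. M. Kouye and G. Mazo, *Regularizing nested Monte Carlo Sobol' index estimators to balance the trade-off between explorations and repetitions in global sensitivity analysis of stochastic models*, arXiv:2210.08807 (2022).

[6] G. Mazo, *A tradeoff between explorations and repetitions for estimators of two global sensitivity indices in stochastic models induced by probability measures*, SIAM/ASA Journal on Uncertainty Quantification, 9 (2021). Numbering follows the preprint of this title, hal-02113448.

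[7] I. M. Sobol, *Sensitivity estimates for nonlinear mathematical models*, Mathematical Modelling and Computational Experiments, 1 (1993), pp. 407–414.

[8] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[9] J. Zhang and X. Chen, *Nested simulation methods for Sobol' index estimation: bias correction, budget allocation, and Latin hypercube sampling*, arXiv:2607.05809 (2026).
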